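# Near-Additive Gaussian KDE with Exponent 4/5: Large Batches and Low-Degree Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian kernel-density estimate of a finite set $X\subset\mathbb R^d$ can be evaluated to additive error $\varepsilon$ in time $\widetilde O(d+\varepsilon^{-2})$ per query. We lower the exponent from $2$ to $4/5$ for large batches. For every $\eta>0$, a randomized data structure answers any batch of at least $\varepsilon^{-C(\eta)}$ nonadaptive queries with

$$O\big((d+\varepsilon^{-4/5})^{1+\eta}\big)$$

arithmetic operations per query, at constant failure probability per query and with no bound on the diameter.

The same exponent governs the number of nonscalar multiplications needed for a single query, and there it is exact for low-degree circuits. Suppose that data and queries lie in the ball of radius $2$ and that $\varepsilon^{-2/5}\le d\le\varepsilon^{-2}$. Then circuits of degree $O(\log(1/\varepsilon))$ with $O((d+\varepsilon^{-4/5})^{1+\eta})$ multiplications suffice. On some datasets, every circuit of degree $\varepsilon^{-o(1)}$ needs $(d+\varepsilon^{-4/5})^{1-o(1)}$ multiplications. This lower bound is unconditional, but it does not cover multiplications that mix different queries. Finally, under the online matrix–vector conjecture, the amortized running time cannot be attained one query at a time with polynomial preprocessing.

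## 1 Introduction

Let $X\subset\mathbb R^d$ be finite and nonempty. After rescaling the bandwidth to one, its Gaussian kernel-density estimate (KDE) is

$$K_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y),\qquad k(x,y)=e^{-\|x-y\|^2}.$$

Reading a query takes $d$ operations, and a Monte Carlo estimate with error $\varepsilon$ takes $\varepsilon^{-2}$ samples. The Bolzano note [1] shows that these two costs can be added instead of multiplied, whatever the diameter of the data. We ask how much of the second cost belongs to the problem and how much belongs to Monte Carlo estimation.

### 1.1 Main results and proof mechanism

Theorem 2.1 gives amortized time $(d+\varepsilon^{-4/5})^{1+\eta}$ for polynomially large batches. Theorem 2.2 shows that $4/5$ is the exact exponent for low-degree circuits on a bounded domain, when linear operations are not counted. The two results come from one estimator. Nearly all of its work consists of applying fixed linear maps, and fast matrix multiplication shares that work across a batch.

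The estimator replaces a long feature vector by tensor products of two short ones. The obvious way to do this fails. Writing $k=k^{1/2}k^{1/2}$ and using $m$ Fourier features for each factor gives $m^2$ product features, but the variance is still of order $1/m$.

We instead express $k$ through resolvents $G=(1-\tau\,x\cdot y)^{-1}$. A crude sketch $\phi$ of $G$ has a small residual $R=1-\phi/G$, and

$$G=\phi+RG.$$

Iterating this identity with independent sketches multiplies their errors. We obtain mean squared error about $1/P$ from a few tensor products of total dimension about $P$. Each product splits into two vectors of length about $d+P^{2/3}$ or less.

We also evaluate the kernel exactly on $r$ sampled data points and use the features only to correct the sampling error. The mean squared error becomes about $1/(rP)$. Solving

$$rP=\varepsilon^{-2},\qquad r=P^{2/3}$$

gives $r=\varepsilon^{-4/5}$.

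The lower bound meets the same exponent through cubic forms. A dataset of $D^2$ points in dimension $3D$ can encode an arbitrary $D\times D\times D$ sign tensor in the third derivative of $K_X$, with amplitude $D^{-5/2}$. A circuit with $N$ multiplications has a third derivative of rank $O(N)$, whereas a random sign tensor is far from every tensor of rank $o(D^2)$.

The contributions are as follows.

1. Theorem 2.1 gives diameter-free KDE with near-additive exponent arbitrarily close to $4/5$ for large batches.
2. Theorem 2.2 gives matching upper and lower bounds on multiplications for low-degree circuits, in dimensions $\varepsilon^{-2/5}\le d\le\varepsilon^{-2}$.
3. Proposition 6.1 shows that the running time of Theorem 2.1 is impossible for online queries, unless the online matrix–vector conjecture fails.

The results are asymptotic, and the required batch size grows as $\eta\to0$. We do not improve the running time of an isolated query. We also do not prove that $4/5$ is optimal for unrestricted batch algorithms.

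### 1.2 Earlier bounds and the question of the exponent

Random Fourier features [4] answer a query in time $O(d/\varepsilon^2)$. Wagner [2] asked whether $\widetilde O(d+\varepsilon^{-2})$ is attainable with at most polylogarithmic dependence on the diameter. The note [1] and the paper of Mahabadi, Silwal and Wagner [3] both obtain this bound by analyzing Fastfood [5]. The latter also shows that it is optimal, up to logarithms, for explicitly computed feature maps. Our estimator avoids that obstruction because it never writes down its full feature vector.

Discrepancy methods give coresets of size $\widetilde O(\sqrt d/\varepsilon)$ for all queries [6] and $\widetilde O(1/\varepsilon)$ for a fixed query [7]. Evaluating the smaller coreset on a large batch by fast matrix multiplication costs $(d+1/\varepsilon)^{1+\eta}$ per query. Thus exponent $1$ is the natural baseline for batches. The polynomial method is faster when both dimension and diameter are small [8], and the subquadratic kernel products of [9] assume that the kernel matrix is nearly sparse.

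**Question 1.1.** What is the smallest $c$ for which roughly $d+\varepsilon^{-c}$ operations per query suffice?

For multiplications in low-degree circuits on a bounded domain, the answer is $4/5$. For amortized time it is at most $4/5$. For online time it is conditionally at least $1$.

### 1.3 Sources of the techniques

The crude sketch is a recursive use of CountSketch [10], in the spirit of Ahle et al. [11]. Improving a crude inverse through its residual is Richardson iteration, used for a similar purpose in weighted pseudorandom generators [12, 13]. Our truncation rule is that of sparse grids and multi-index Monte Carlo [14].

Splitting monomials into two groups is a standard way to evaluate polynomials, either with matrix products [15] or with few multiplications [16]. Combining an exact part with a sketched correction appears in Hutch++ [17] and in distributed estimation [18]. The relation between multiplications and tensor rank goes back to Strassen [19]. The work here is to combine these tools with almost no loss in variance, and to make the rank argument survive approximation and failure.

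## 2 The batch and circuit theorems

Throughout, $0<\varepsilon\le1/2$, and $\widetilde O$ hides powers of $\log(3d/\varepsilon)$. Running times count real arithmetic operations, comparisons, floors, exponentials, and draws of uniform or Gaussian variables. Put

$$W=d+\min\{d^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-4/5}\}.$$

Then $\varepsilon^{-2/3}\le W\le d+\varepsilon^{-4/5}$, and the upper bound is an equality when $d\ge\varepsilon^{-2/5}$.

Let $\omega(1,a,1)$ be the exponent of multiplying an $n\times n^a$ matrix by an $n^a\times n$ matrix. It is unchanged when the three dimensions are permuted.

**Theorem 2.1 (Batched KDE).** *Fix $a\ge1$ and $\gamma>\omega(1,a,1)-a$. For every finite nonempty $X\subset\mathbb R^d$ and $0<\delta<1$, a randomized data structure can be built from uniform samples of $X$ in time $\widetilde O(d\varepsilon^{-4})\log(2/\delta)$, with the following property. Given $s\ge\varepsilon^{-4a/5}$ queries chosen independently of its randomness, it answers them in total time*

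$$O\big(s\,W^\gamma\log(2/\delta)\big).$$

*Each answer has error less than $\varepsilon$ with probability greater than $1-\delta$. The implied constants depend only on $a$ and $\gamma$.*

Lotti and Romani [20] proved that $\omega(1,a,1)-a\to1$ as $a\to\infty$, so every $\gamma=1+\eta$ is available. For a concrete case, $\omega(1,3,1)<4.2$ [21] gives amortized time $O(d^{1.2}+\varepsilon^{-0.96})$ for batches of size $\varepsilon^{-2.4}$. Later advances in matrix multiplication, such as [22], can be substituted directly. When $d=\varepsilon^{-o(1)}$, the exponent of $1/\varepsilon$ approaches $2/3$ for large batches.

For the second theorem, a circuit may form affine combinations with arbitrary real coefficients at no cost. Each product of two computed quantities counts as one multiplication.

An *$(N,\ell,\beta)$-estimator* for $X$ is a random polynomial $F$ of degree at most $\ell$, computed with at most $N$ multiplications, such that

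$$\mathbb P\big[|F(y)-K_X(y)|\le\varepsilon\big]\ge\beta\qquad\text{for every fixed }y\text{ with }\|y\|\le2.$$

Its distribution may depend on $X$ in any way.

**Theorem 2.2 (Number of multiplications).**

*(a) Fix $\eta>0$. Every $X$ in the ball of radius $2$ has an $(N,\ell,2/3)$-estimator with $N=O(W^{1+\eta})$ and $\ell=O(\log(3d/\varepsilon))$.*

*(b) There are absolute constants $c,C>0$ with the following property. Let $\ell\ge C\log(1/\varepsilon)$ be an integer, let $0<\beta\le1$, and put $\varepsilon_*=\ell^9\beta^{-6}\varepsilon$. For every $d$ there is an $X$ in the ball of radius $2$ for which every $(N,\ell,\beta)$-estimator satisfies*

$$N+1\ge c\max\Big\{\min\{d^2,\varepsilon_*^{-4/5}\},\ \min\{d,\varepsilon_*^{-2}\}\Big\}.$$

If $\varepsilon^{-2/5}\le d\le\varepsilon^{-2}$ and both $\ell$ and $1/\beta$ are $\varepsilon^{-o(1)}$, part (b) gives $N\ge(d+\varepsilon^{-4/5})^{1-o(1)}$, matching part (a).

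On this bounded domain, the model includes Fourier features, Fastfood and coresets, after their elementary functions are replaced by Taylor polynomials. It also covers medians, and more generally any rule that selects among $\varepsilon^{-o(1)}$ polynomials. Indeed, selecting one at random instead only multiplies $\beta$ by $\varepsilon^{o(1)}$.

## 3 Features that split into two short vectors

For complex vectors, $p\cdot q=\sum_i p_iq_i$, without conjugation. A kernel of *width* $m$ is a function $A(x)\cdot B(y)$ with $A(x),B(y)\in\mathbb C^m$. Widths add under sums and multiply under products. We write $\|Z\|_{L_2}=(\mathbb E|Z|^2)^{1/2}$.

A CountSketch matrix $S$ with $m$ rows has one random sign in each column, placed in a uniformly random row. All choices are independent.

**Lemma 3.1 (CountSketch moments).** *For complex vectors $p,q$,*

$$\mathbb E[Sp\cdot Sq]=p\cdot q,\qquad \mathbb E|Sp\cdot Sq-p\cdot q|^2\le\frac2m\|p\|^2\|q\|^2.$$

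*For real $p$, it follows that $\mathbb E\|Sp\|^4\le(1+2/m)\|p\|^4$.*

*Proof.* Let column $i$ have sign $s_i$ in row $h(i)$. The error is

$$\sum_{i<j}\mathbf 1[h(i)=h(j)]\,s_is_j\,(p_iq_j+p_jq_i).$$

The summands are centered and orthogonal. Their second moments add to at most $(2/m)\sum_{i\ne j}|p_i|^2|q_j|^2$. $\square$

For the next two lemmas, let $x,y$ lie in the unit ball of $\mathbb R^d$ and put $u=x\cdot y$. Fix integers $J\ge1$ and $b\ge2J$, and a complex number $\tau$ with $|\tau|^{2J}\le1/b$. Using independent CountSketch matrices $S_j$ with $b$ rows, define

$$v_0(x)=1,\qquad v_j(x)=S_j\big(v_{j-1}(x)\otimes x\big)\quad(1\le j<J).$$

Put $u_j=v_j(x)\cdot v_j(y)$ and

$$\phi=\sum_{j=0}^{J-1}\tau^ju_j,\qquad R=1-(1-\tau u)\phi.$$

**Lemma 3.2 (Crude sketch and residual).** *The kernel $\phi$ has width at most $Jb$, and*

$$\|\phi\|_{L_2}\le2J,\qquad \|R\|_{L_2}\le3J/\sqrt b.$$

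*Moreover, $R=A(x)\cdot B(y)$ has width at most $2Jbd$, with $B$ real and $\mathbb E\|A(x)\|^2\|B(y)\|^2\le11J^2$.*

*Proof.* Lemma 3.1 gives $\mathbb E\|v_j(x)\|^4\le(1+2/b)^j\le e$. By Cauchy–Schwarz, $\mathbb E\|v_j(x)\|^2\|v_j(y)\|^2\le e$. Hence $\|u_j\|_{L_2}\le2$, which bounds $\phi$.

Applying Lemma 3.1 conditionally on the earlier sketches gives $\|uu_{j-1}-u_j\|_{L_2}\le\sqrt{2e/b}\le3/\sqrt b$. The bound on $R$ now follows from

$$R=\sum_{j=1}^{J-1}\tau^j(uu_{j-1}-u_j)+\tau^Juu_{J-1}.$$

Let $B(y)$ concatenate the vectors $v_{j-1}(y)\otimes y$ for $1\le j\le J$ and $v_j(y)$ for $1\le j<J$. Define $A(x)$ in the same way, multiplying the two kinds of blocks by $\tau^j$ and $-\tau^j$, respectively. Then $R=A(x)\cdot B(y)$. Both $\|A(x)\|^2$ and $\|B(y)\|^2$ have $L_2$ norm at most $2J\sqrt e$, and $4e\le11$. $\square$

The residual is small, but its width contains a factor $d$. We split it into pieces whose second moment is inversely proportional to their width.

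**Lemma 3.3 (Levels of the residual).** *Let $L=\lceil\log_2(2Jd)\rceil$ and $m_i=2^ib$. One can write $R=\sum_{i=0}^LR_i$, where $R_i$ has width at most $2m_i$ and*

$$\|R_i\|_{L_2}\le13J/\sqrt{m_i}.$$

*Proof.* For $i<L$, apply a fresh CountSketch with $m_i$ rows to $A(x)$ and $B(y)$, and let $Q_i$ be the product of the results. Put $Q_L=R$, which has width at most $m_L$. Lemmas 3.1 and 3.2 give $\|Q_i-R\|_{L_2}\le5J/\sqrt{m_i}$. Take $R_0=Q_0$ and $R_i=Q_i-Q_{i-1}$ for $i\ge1$, and use the triangle inequality. $\square$

**Lemma 3.4 (Balancing).** *Numbers in $[1,M]$ with product at most $P$ can be divided into two groups, each with product at most*

$$M+\min\{\sqrt{PM},\ P^{2/3}\}.$$

*Proof.* Let $m$ be the largest number. Place each number in turn in the group whose product is currently smaller. The ratio of the products never exceeds $m$, so both are at most $\sqrt{Pm}$. This gives the bound $\sqrt{PM}$, and also the bound $P^{2/3}$ when $m\le P^{1/3}$.

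If $m>P^{1/3}$, we may instead put $m$ in a group by itself. The two products are then at most $M$ and $P^{2/3}$. Choose the better division. $\square$

**Lemma 3.5 (Reduction to resolvents).** *Let $\Delta\ge1$, $\Lambda=\Delta^4+2$ and $\rho=\Lambda/(\Lambda+1)$. There are maps $x\mapsto\tilde x$ and $y\mapsto\tilde y$, of degree two, from the ball of radius $\Delta$ in $\mathbb R^d$ to the unit ball of $\mathbb R^{d+2}$, with the following property. If $\rho^J\le1/2$, there are coefficients $a_\zeta$ with $\sum_\zeta|a_\zeta|\le e^3$ such that*

$$\Big|k(x,y)-\sum_{\zeta^J=1}\frac{a_\zeta}{1-\rho\zeta\,\tilde x\cdot\tilde y}\Big|\le5e^2\rho^J.$$

*Proof.* Put

$$\tilde x=\frac{\Delta^2}{\sqrt\Lambda}\Big(1-\frac{\|x\|^2}{\Delta^4},\ \frac{\sqrt2\,x}{\Delta^2},\ \frac{\|x\|^2}{\Delta^4}\Big).$$

Define $\tilde y$ in the same way, with the last coordinate negated. Then

$$\|\tilde x\|^2=\frac{\Delta^4+2\|x\|^4/\Delta^4}{\Lambda}\le1,\qquad u:=\tilde x\cdot\tilde y=\frac{\Delta^4-\|x-y\|^2}{\Lambda}.$$

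Thus $k(x,y)=e^2f(u)$, where $f(u)=e^{\Lambda(u-1)}$. The Taylor coefficients of $f$ are nonnegative, with $f(1)=1$ and $f(1/\rho)=e$. Its truncation $f_J$ to degrees below $J$ therefore satisfies

$$|f(u)-f_J(u)|\le e\rho^J\qquad(|u|\le1).\tag{1}$$

Comparing power series in $u$ gives

$$\frac1J\sum_{\zeta^J=1}\frac{f_J(1/(\rho\zeta))}{1-\rho\zeta u}=\frac{f_J(u)}{1-(\rho u)^J}.$$

The right side differs from $f_J(u)$ by at most $2\rho^J$. Take $a_\zeta=e^2f_J(1/(\rho\zeta))/J$. $\square$

**Proposition 3.6 (Split features).** *Fix an integer $\kappa\ge1$. For $\Delta,P\ge1$, put*

$$\Gamma=\big(2\Delta\log(3dP)\big)^{C_\kappa},\qquad V=d+\min\{\sqrt{Pd},\ P^{2/3}\},$$

*where $C_\kappa$ is sufficiently large. There is a random function*

$$\widehat k(x,y)=\operatorname{Re}\sum_t\big(\xi_t(x)\cdot\xi'_t(y)\big)\big(\psi_t(x)\cdot\psi'_t(y)\big)$$

*with at most $\Gamma$ summands and the following properties.*

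1. *If $\|x\|,\|y\|\le\Delta$, then $\mathbb E(\widehat k(x,y)-k(x,y))^2\le\Gamma/P$.*
2. *The widths $p_t,q_t$ of the two factors satisfy $p_t,q_t\le\Gamma P^{2/\kappa}V$ and $p_tq_t\le\Gamma P^{1+1/\kappa}$.*
3. *All vectors at one point can be computed with $\Gamma P^{2/\kappa}V$ additions and multiplications. The vectors $\xi'_t,\psi'_t$ are real, and each summand is a polynomial of degree $O(\kappa\Delta^4\log(3\Delta P))$ in $y$.*

*Proof.* Work with the lifted points of Lemma 3.5, in dimension $d+2$. Set

$$J=\lceil10\Lambda\log(\Lambda P)\rceil,\qquad b=\max\{2J,\lceil P^{1/\kappa}\rceil\}.$$

Since $\Lambda\ge3$, we have $\rho^J\le(\Lambda P)^{-7}\le\min\{1/b,1/P\}$. Lemmas 3.2 and 3.3 therefore apply to each $\tau=\rho\zeta$.

Fix such a $\tau$ and put $G=(1-\tau u)^{-1}$, so that $|G|\le\Lambda+1$. Take $\kappa$ independent copies of the construction, marked by superscripts. Each copy satisfies $G=\phi^{(j)}+R^{(j)}G$. Hence

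$$G=\sum_{q=0}^{\kappa-1}R^{(1)}\cdots R^{(q)}\phi^{(q+1)}+R^{(1)}\cdots R^{(\kappa)}G.$$

Discard the last term. Expand the remaining residuals into levels, and keep a product

$$R^{(1)}_{i_1}\cdots R^{(q)}_{i_q}\phi^{(q+1)}\tag{2}$$

exactly when $m_{i_1}\cdots m_{i_q}\le P$. Call the resulting sum $\widehat G$.

There are at most $\kappa(L+1)^\kappa$ products of the form (2). Their factors are independent, so each discarded product has $L_2$ norm at most $2J(13J)^\kappa/\sqrt P$. Since $b^\kappa\ge P$, the last term has norm at most $(\Lambda+1)(3J)^\kappa/\sqrt P$. Thus

$$\|G-\widehat G\|_{L_2}\le\frac{2J\kappa\,\big(13J(L+1)\big)^\kappa+(\Lambda+1)(3J)^\kappa}{\sqrt P}.$$

Substitute these approximations into Lemma 3.5 and take the real part. Minkowski's inequality proves the first property.

Apply Lemma 3.4 to the numbers $m_{i_1},\dots,m_{i_q}$ of a retained product, with $M=m_L\le12Jbd$. Attach $\phi^{(q+1)}$ to either group. Each group then has width at most $12\cdot2^\kappa(Jb)^2V$, and the product of the two widths is at most $2^\kappa JbP$. Since $b\le2J+2P^{1/\kappa}$, the second property follows.

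In each copy, the vectors $v_j$ and each sketch of $A$ or $B$ take $O(Jbd)$ operations. The vector of a group is a tensor product of at most $\kappa$ of the resulting vectors, and takes $O(\kappa)$ operations per coordinate. All complex coefficients were placed on the $x$ side. Each factor in (2) has degree at most $J$ in $\tilde y$. This proves the third property. $\square$

## 4 From split features to batched KDE

**Lemma 4.1 (Correcting a sample).** *Fix $\kappa\ge5$. Let $X$ be a multiset in a ball of radius $\Delta=\widetilde O(1)$ about the origin, and put $r=\lceil W-d\rceil$. There is an estimator*

$$\widehat E(y)=\frac1r\sum_{i=1}^rk(x_i,y)+\sum_t\xi'_t(y)^TM_t\,\psi'_t(y)\tag{3}$$

*with $\mathbb E(\widehat E(y)-K_X(y))^2\le\varepsilon^2/100$ for every $\|y\|\le\Delta$. The second sum has $\widetilde O(1)$ terms, and each $M_t$ is a real $p_t\times q_t$ matrix with*

$$\max\{p_t,q_t\}=\widetilde O(W^{1+4/\kappa}),\qquad \min\{p_t,q_t\}=\widetilde O(\varepsilon^{-4/5}).$$

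*The query vectors take $\widetilde O(W^{1+4/\kappa})$ operations to compute. Preprocessing takes $\widetilde O((|X|+r)d\varepsilon^{-2})$ time.*

*Proof.* Apply Proposition 3.6 with

$$P=\frac{(2\Delta\log(3d/\varepsilon))^{C'}}{r\varepsilon^2},$$

where the constant $C'$ is large enough that $\Gamma/(rP)\le\varepsilon^2/100$. Independently of the features, draw $x_1,\dots,x_r$ uniformly and independently from $X$. Define

$$M_t=\operatorname{Re}\Big[\frac1{|X|}\sum_{x\in X}\xi_t(x)\psi_t(x)^T-\frac1r\sum_{i=1}^r\xi_t(x_i)\psi_t(x_i)^T\Big].$$

Write $g(x)=\widehat k(x,y)-k(x,y)$. Then

$$\widehat E(y)-K_X(y)=\frac1{|X|}\sum_{x\in X}g(x)-\frac1r\sum_{i=1}^rg(x_i).$$

Conditionally on the features, this has mean zero and variance at most $(r|X|)^{-1}\sum_xg(x)^2$. Averaging over the features gives the bound $\Gamma/(rP)$.

If $r=\lceil\varepsilon^{-4/5}\rceil$, then $P^{2/3}=\widetilde O(r)$. If $r=\lceil d^{1/3}\varepsilon^{-2/3}\rceil$, then $\sqrt{Pd}=\widetilde O(r)$. In either case $V=\widetilde O(W)$.

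Also $P=\widetilde O(\varepsilon^{-4/3})$, so $P^{2/\kappa}=\widetilde O(W^{4/\kappa})$. For $\kappa\ge5$ we get $\sqrt{p_tq_t}=\widetilde O(\varepsilon^{-4/5})$. Finally, the vectors and outer products for one data point take $\widetilde O(P^{2/\kappa}V+P^{1+1/\kappa})=\widetilde O(d\varepsilon^{-2})$ operations. $\square$

We remove the radius assumption using the hash functions of Datar et al. [23]. The occupied cells are merged into one bounded instance, so the matrix products are shared even when the queries fall in different cells.

**Lemma 4.2 (Bounding the radius).** *Let $X\subset\mathbb R^d$ be a multiset of $n=O(\varepsilon^{-2})$ points. In time $\widetilde O(nd)$ one can construct a random partial map $\pi$ into a ball of radius $\widetilde O(1)$ in $\mathbb R^{d+\lceil\log_2n\rceil}$, which can be evaluated in time $\widetilde O(d)$. For each fixed $y$, with probability at least $0.97$, the map is defined on $X$ and one of the following holds:*

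- *$\pi(y)$ is defined and $|K_{\pi(X)}(\pi(y))-K_X(y)|\le\varepsilon$;*
- *$\pi(y)$ is undefined and $K_X(y)\le\varepsilon$.*

*Proof.* Choose $h=O(\log(2n))$ with $(n+1)^2\,0.7^h\le0.01$, and put

$$\lambda=\sqrt{\log(1/\varepsilon)},\qquad \lambda'=\lambda\sqrt{2\log(200nh)},\qquad w=200h\lambda'.$$

Draw independent standard Gaussian vectors $g_i$ and uniform shifts $\theta_i\in[0,w)$. The cell of a point $z$ is $(\lfloor(g_i\cdot z+\theta_i)/w\rfloor)_{i\le h}$.

Each of the following events has probability at least $0.99$.

1. For all $i$ and all $x\in X$ with $\|x-y\|\le\lambda$, we have $|g_i\cdot(x-y)|\le\lambda'$.
2. Every $g_i\cdot y+\theta_i$ is at distance greater than $\lambda'$ from $w\mathbb Z$.
3. No two points of $X\cup\{y\}$ at distance greater than $w$ share a cell.

The first follows from the Gaussian tail bound, and the second from the uniform shifts. For the third, such a pair agrees in one coordinate with probability at most $\mathbb P[|N(0,1)|<1]<0.7$.

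Give each cell occupied by $X$ a center $c\in X$ lying in it and a distinct label $e\in\{0,1\}^{\lceil\log_2n\rceil}$. If $z$ lies in this cell and $\|z-c\|\le w$, put $\pi(z)=(z-c,\lambda e)$. Otherwise leave $\pi(z)$ undefined.

On the three events, $\pi$ is defined on $X$, and it is defined at $y$ whenever the cell of $y$ is occupied. Kernel values within a cell are preserved. If $x$ and $y$ lie in different cells, then $k(x,y)\le\varepsilon$ by the first two events. In that case $k(\pi(x),\pi(y))\le\varepsilon$ as well, whenever it is defined, because the labels differ. $\square$

*Proof of Theorem 2.1.* Replace $X$ by $\lceil25/\varepsilon^2\rceil$ independent samples. For a fixed query, Chebyshev's inequality bounds the resulting error by $\varepsilon$ with probability at least $0.99$.

Apply Lemma 4.2, and then Lemma 4.1 to $\pi(X)$. Return zero if a required value of $\pi$ is undefined. The total error is at most $3\varepsilon$ with probability at least $0.95$. Running this construction with $\varepsilon/4$ and taking the median of $O(\log(2/\delta))$ copies gives the stated accuracy and preprocessing time.

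It remains to evaluate (3) on a batch. Choose $\gamma'$ with

$$\omega(1,a,1)-a<\gamma'<\min\{\gamma,2\}.$$

Consider multiplying an $s\times p$ matrix by a $p\times q$ matrix, where $\min\{p,q\}=\widetilde O(\varepsilon^{-4/5})$. Put $g=\min\{p,q,\lfloor\varepsilon^{-4/5}\rfloor\}$. Since $s\ge g^a$, the product splits into $O(spq/g^{a+2})$ products of a $\lceil g^a\rceil\times g$ block by a $g\times g$ block. Each costs $O(g^{a+\gamma'})$. As $\gamma'>1$, the total is

$$O(spq\,g^{\gamma'-2})=\widetilde O\big(s\max\{p,q\}^{\gamma'}\big).\tag{4}$$

For the first sum in (3), apply (4) to compute all inner products between the mapped queries and the $r$ sample points. Then evaluate $sr$ exponentials.

For the second sum, stack the vectors $\xi'_t(y)^T$ as rows and apply (4) to multiply by $M_t$. Finish with one inner product per query and term.

One copy therefore costs $\widetilde O(sW^{(1+4/\kappa)\gamma'})$. Choose $\kappa$ so that $(1+4/\kappa)\gamma'<\gamma$. Since $W\ge\max\{d,\varepsilon^{-2/3}\}$, the gap in the exponent absorbs the logarithmic factors. $\square$

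*Proof of Theorem 2.2(a).* Use Lemma 4.1 with $\Delta=2$. Replace each $k(x_i,y)$ in (3) by $e^2f_J(\tilde x_i\cdot\tilde y)$. By (1), this changes the estimate by at most $e^3(\Lambda P)^{-7}\le\varepsilon/10$. Chebyshev's inequality then gives success probability at least $2/3$.

Computing $\tilde y$ takes $d$ multiplications, and the first sum takes $O(rJ)$ more. Applying the matrices $M_t$ is free. The query vectors and the final inner products take $\widetilde O(W^{1+4/\kappa})$ multiplications. The degree is $O(\kappa J)=O(\log(3d/\varepsilon))$. Take $\kappa>\max\{5,4/\eta\}$. $\square$

## 5 Why the exponent is 4/5

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. The rank of a tensor is the least number of real rank-one tensors that sum to it.

**Lemma 5.1 (Ranks of derivatives).** *If $F$ is computed with $N$ multiplications, then at every point $\nabla^2F$ has rank at most $2N$ and $\nabla^3F$ has rank at most $6N$.*

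*Proof.* Write the $t$th multiplication as $f_tg_t$. The operands, and $F$ itself, are affine combinations of inputs and earlier products. By the product rule and induction, all their Hessians at the given point lie in the span of the $2N$ matrices

$$\nabla f_t\otimes\nabla g_t,\qquad \nabla g_t\otimes\nabla f_t.$$

The same induction writes $\nabla^3F$ as a sum of tensor products of one such Hessian with a vector. The vector can occupy any of three positions. For each position, expand the Hessians in the spanning set and collect terms. This leaves at most $2N$ rank-one tensors per position. $\square$

The next lemma passes from values to derivatives. It loses only a power of the degree, even when the polynomial is uncontrolled on most of the space.

**Lemma 5.2 (From values to derivatives).** *Let $E$ be a polynomial on $\mathbb R^m$ of degree at most $\ell$, where $\ell\ge1$, and let $y\sim N(0,I_m/m)$. Suppose that*

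$$\mathbb P\big[\|y\|\le2,\ |E(y)|\le\varepsilon\big]\ge\beta.$$

*Then there is a point $y_0$ with $\|y_0\|\le2$ such that*

$$\|\nabla^jE(y_0)\|_F\le C(\ell^3/\beta^2)^j\,\varepsilon\,m^{j/2}\qquad(j=2,3).$$

*Proof.* Let $v$ be an independent copy of $y$. The process

$$f(\theta)=E(y\cos\theta+v\sin\theta)$$

is stationary, and each realization is a trigonometric polynomial of degree at most $\ell$. A nonconstant realization takes the values $\pm\varepsilon$ at no more than $4\ell$ points of the circle. Put $\theta_0=\beta/(2\ell)$. By stationarity, the probability that $f$ is nonconstant and has such a point in $[0,\theta_0]$ is at most $4\ell\theta_0/(2\pi)<\beta/2$.

Hence, with probability at least $\beta/2$, we have $\|y\|\le2$ and $|f|\le\varepsilon$ throughout $[0,\theta_0]$. Fix $y=y_0$ for which this event has probability at least $\beta/2$ over $v$.

Substitute $t=\tan(\theta/2)$ and define

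$$g(t)=(1+t^2)^\ell\,E\Big(\frac{(1-t^2)y_0+2tv}{1+t^2}\Big).$$

This is a polynomial of degree at most $2\ell$. On the event above, $|g|\le2\varepsilon$ on $[0,\beta/(4\ell)]$. Markov's inequality for polynomials, applied $j$ times, gives

$$|g^{(j)}(0)|\le2\varepsilon(32\ell^3/\beta)^j.$$

As a function of $v$, the quantity $p(v)=g^{(j)}(0)$ is a polynomial of degree at most $j$. Its homogeneous part of degree $j$ is $2^j\nabla^jE(y_0)[v,\dots,v]$.

The Carbery–Wright inequality [24] states that a nonzero polynomial of degree at most $j$ in a Gaussian vector satisfies

$$\mathbb P\big[|p|\le\alpha\|p\|_{L_2}\big]\le Cj\alpha^{1/j}\qquad(\alpha>0).$$

Our bound on $p$ holds with probability at least $\beta/2$, so $\|p\|_{L_2}\le C(\ell^3/\beta^2)^j\varepsilon$. On the other hand, projection onto the Hermite polynomials of degree $j$ gives

$$\|p\|_{L_2}\ge2^j\sqrt{j!}\,m^{-j/2}\|\nabla^jE(y_0)\|_F.\qquad\square$$

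**Lemma 5.3 (A hard sign tensor).** *There is a constant $c_0>0$ such that, for every $D$, some $T\in\{-1,1\}^{D\times D\times D}$ has the following property. Every tensor $Z$ of rank at most $c_0D^2$ satisfies $Z_{ijl}T_{ijl}\le0$ on at least $D^3/4$ entries.*

*Proof.* If $c_0D^2<1$, then $Z=0$ and the claim is immediate. Otherwise we use Warren's bound in the form given in [25]: $n$ real polynomials of degree at most $q$ in $\nu\le n$ variables have at most $(8eqn/\nu)^\nu$ sign patterns, allowing zeros.

The $D^3$ entries of $Z$ are cubic polynomials in at most $3c_0D^3$ parameters. For sufficiently small $c_0$, the number of sign patterns is therefore at most

$$(8e/c_0)^{3c_0D^3}\le e^{D^3/10}.$$

By Hoeffding's inequality, a uniformly random $T$ agrees with a fixed pattern on more than $3D^3/4$ entries with probability at most $e^{-D^3/8}$. A union bound completes the proof. $\square$

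*Proof of Theorem 2.2(b).* Let $X$ lie in the ball of radius $2$ in a coordinate subspace $\mathbb R^m\subseteq\mathbb R^d$. Restrict the estimator to this subspace, which increases neither its degree nor its number of multiplications.

We first replace $K_X$ by a polynomial. It is entire, and $|K_X(z)|\le e^{100}$ on the complex ball $\|z\|\le8$. Let $Q$ be its Taylor polynomial of degree $\ell$ at the origin. Cauchy's estimates on lines through the origin give $|K_X-Q|\le e^{100}2^{-\ell}$ on the complex ball of radius $4$.

A second application of Cauchy's estimates bounds every partial derivative of $K_X-Q$ of order at most three by $6e^{100}2^{-\ell}$ on the real ball of radius $2$. The assumption on $\ell$ makes this at most $\varepsilon$.

For $y\sim N(0,I_m/m)$ we have $\mathbb P[\|y\|\le2]\ge3/4$. By averaging, some realization $F$ of the estimator satisfies

$$\mathbb P_y\big[\|y\|\le2,\ |F(y)-Q(y)|\le2\varepsilon\big]\ge3\beta/4.$$

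Lemma 5.2 now supplies $y_0$ with $\|y_0\|\le2$ and

$$\|\nabla^j(F-K_X)(y_0)\|_F\le C\varepsilon_*m^{j/2}\qquad(j=2,3).\tag{5}$$

We apply (5) to two datasets. In both cases $c_1$ is a sufficiently small constant.

*The cubic dataset.* Put

$$D=\min\{\lfloor d/3\rfloor,\lfloor(c_1/\varepsilon_*)^{2/5}\rfloor\},\qquad m=3D.$$

We may assume that $D$ exceeds a large constant, since otherwise the desired bound is trivial. With $T$ from Lemma 5.3, let $X$ consist of the $D^2$ points

$$x_{ij}=\big(e_i,\ e_j,\ D^{-1/2}(T_{ijl})_{l\le D}\big).$$

Each has norm $\sqrt3$.

Consider the $D\times D\times D$ block of $\nabla^3K_X(y_0)$ that takes one derivative in each of the three coordinate groups. These coordinates are distinct, so the block equals

$$\frac8{D^2}\sum_{x\in X}k(x,y_0)\,\big(x^{(1)}-y_0^{(1)}\big)\otimes\big(x^{(2)}-y_0^{(2)}\big)\otimes\big(x^{(3)}-y_0^{(3)}\big).$$

Write it as $T'+Z_0$, where $T'$ collects the terms with no tensor factor from $y_0$. Then

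$$T'_{ijl}=8D^{-5/2}k(x_{ij},y_0)\,T_{ijl}.$$

Each entry of $T'$ has the sign of the corresponding entry of $T$ and magnitude at least $8e^{-16}D^{-5/2}$. The tensor $Z_0$ is a sum of three tensors, each the product of one block of $y_0$ with a $D\times D$ matrix. Its rank is therefore at most $3D$.

Let $Z$ be the corresponding block of $\nabla^3F(y_0)$, minus $Z_0$. By Lemma 5.1, its rank is at most $6N+3D$. If $6N+3D\le c_0D^2$, then Lemma 5.3 and (5) give

$$4e^{-16}D^{-5/2}D^{3/2}\le\|Z-T'\|_F\le C\varepsilon_*D^{3/2}.$$

Since $\varepsilon_*\le c_1D^{-5/2}$, this is impossible for small $c_1$. Hence $N\ge cD^2$, which proves the bound $\min\{d^2,\varepsilon_*^{-4/5}\}$.

*The one-point dataset.* Put $m=\min\{d,\lfloor(c_1/\varepsilon_*)^2\rfloor\}$, which we may again ass to be large, and take $X=\{0\}$. Then

$$\nabla^2K_X(y_0)=e^{-\|y_0\|^2}(4y_0y_0^T-2I_m).$$

Suppose that $2N+1\le m/2$. By Lemma 5.1, there is a subspace of dimension at least $m/2$ on which both $\nabla^2F(y_0)$ and $y_0y_0^T$ vanish. Thus (5) gives

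$$2e^{-4}\sqrt{m/2}\le C\varepsilon_*m.$$

This contradicts $\varepsilon_*\le c_1/\sqrt m$. Hence $N+1\ge cm$.

Choosing the dataset that gives the larger bound proves the theorem. $\square$

The bound also applies, query by query, to a batch circuit with outputs of degree at most $\ell$ in which both operands of each multiplication depend on the same single query. To see this, set all other queries to zero. Arbitrary linear operations may be shared, including fast multiplication by the stored matrices in (3). The argument does not address multiplications that mix queries, or data structures that select among polynomially many circuits.

## 6 Why the time bound is amortized

We use the following consequence of the online matrix–vector conjecture, proved by Henzinger, Krinninger, Nanongkai and Saranurak [26]. Suppose an $n\times n$ Boolean matrix $A$ is preprocessed in polynomial time, and then $n$ pairs $u,v\in\{0,1\}^n$ arrive online. No algorithm decides for every pair whether $u^TAv>0$, with overall error probability at most $1/3$, in total time $O(n^{3-\zeta})$ for a constant $\zeta>0$.

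**Proposition 6.1 (Online queries).** *Let $1/2\le c<1$. Suppose a pointwise Gaussian KDE data structure has success probability $2/3$, preprocessing time polynomial in $|X|$, $d$ and $1/\varepsilon$, and online query time*

$$O\big(d^{1+(1-c)/2}+\varepsilon^{-c}\big).$$

*Then the online matrix–vector conjecture is false in the same model of computation. This holds even if data and queries are confined to the ball of radius $2$.*

*Proof.* Put $g=2(1-c)/(3c)$ and $m=\lceil n^g\rceil$. Divide the rows of $A$ into groups of $m$, padding with zero rows. For a group $a_1,\dots,a_m$, build a structure on the points

$$x_i=(e_i,\ a_i/\sqrt n)\in\mathbb R^{m+n}.$$

For $u\in\{0,1\}^m$ and $v\in\{0,1\}^n$, put $y=(u/\sqrt m,\ v/\sqrt n)$ and $H(u,v)=e^{\|y\|^2}K_X(y)$. All data points and queries have squared norm at most $2$, and

$$H(u,v)-H(u,0)-H(0,v)+H(0,0)=\frac1m\sum_{i=1}^me^{-\|x_i\|^2}\big(e^{2u_i/\sqrt m}-1\big)\big(e^{2a_i\cdot v/n}-1\big).$$

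This is zero if $\sum_iu_i\,(a_i\cdot v)=0$. Otherwise it is at least $4e^{-2}m^{-3/2}n^{-1}$. Four KDE queries with $\varepsilon=m^{-3/2}n^{-1}/200$ distinguish the two cases. Medians over $O(\log n)$ copies make all answers correct with high probability.

The choice of $g$ gives $\varepsilon^{-c}=O(n)$, and the dimension is $O(n)$. The total time for $n$ pairs is therefore

$$O\Big(n\cdot\frac nm\cdot n^{1+(1-c)/2}\log n\Big).$$

Since $g>(1-c)/2$, this is $O(n^{3-\zeta})$ for some $\zeta>0$. $\square$

For example, the conjecture rules out online time $O(d^{1.05}+\varepsilon^{-0.9})$. Theorem 2.1 with $\gamma=1.05$ gives amortized time $O(d^{1.05}+\varepsilon^{-0.84})$ for batches of sufficiently large polynomial size.

## References

[1] Bolzano team. Diameter-free pointwise Gaussian KDE in near-additive query time. July 2026.

[2] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

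[3] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[4] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[5] Q. Le, T. Sarlós, and A. Smola. Fastfood: computing Hilbert space expansions in loglinear time. *ICML*, 2013.

[6] J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 2020.

[7] R. Dwivedi and L. Mackey. Generalized kernel thinning. *ICLR*, 2022.

[8] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.

[9] P. Indyk, M. Kapralov, K. Sheth, and T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*, 2025.

[10] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

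[11] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[12] G. Cohen, D. Doron, O. Renard, O. Sberlo, and A. Ta-Shma. Error reduction for weighted PRGs against read once branching programs. *CCC*, 2021.

[13] E. Pyne and S. Vadhan. Pseudodistributions that beat all pseudorandom generators. *CCC*, 2021.

[14] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 2016.

[15] M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. *ESA*, 2004.

[16] S. Lovett. Computing polynomials with few multiplications. *Theory of Computing*, 2011.

[17] R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

[18] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. Preprint, 2025.

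[19] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 1973.

[20] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 1983.

[21] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024. arXiv:2307.07970, Table 1.

[22] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[23] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

[24] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

[25] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier, 1995.

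[26] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
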